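\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\Lip}{Lip}

\title[Closed measures and the mean field limit]{Ergodic $N$-player games: closed measures and the mean field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Mendico's theorem on the deterministic ergodic $N$-player game on the torus. For a $C^2$ Lagrangian which is uniformly convex and of quadratic growth in the velocity, and for a continuous coupling, symmetric Nash equilibria in mixed strategies converge along subsequences to solutions of the ergodic mean field game system. The proof rests on Fenchel's inequality integrated against a closed measure. It does not use minimizing curves, the regularity theory of the Mather set, or the Hewitt--Savage theorem. We also derive the existence of equilibria from Brouwer's theorem, and show that they are flow-invariant Mather measures when the averaged couplings are $C^2$.
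\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG), which go back to \cite{LL} and \cite{HMC}, model the interaction of a continuum of small agents. In the deterministic ergodic case an equilibrium is described by the system
\begin{equation}\label{eq:MFG}
\begin{cases}
\lambda+H(x,Dv)=F(x,m), & x\in\T^d,\\
\ddiv\big(m\,D_pH(x,Dv)\big)=0, & x\in\T^d,
\end{cases}
\end{equation}
for a constant $\lambda$, a function $v$ and a probability measure $m$. This system was solved in \cite{Car} by means of weak KAM theory.

A basic question is whether such systems arise as limits of games with finitely many players. For stochastic ergodic games we refer to \cite{LL,Fel}, and to \cite{CR} for a counterexample when strategies have memory. Open-loop ergodic equilibria under displacement monotonicity are studied in \cite{TZ}, and first-order games with finite horizon in \cite{FiS}. For \eqref{eq:MFG} the question was addressed by Mendico \cite{Men}, who takes invariant measures of the Euler flow as mixed strategies. His main result \cite[Theorem 6.3]{Men} states that symmetric Nash equilibria, with their ergodic constants and value functions, converge to a solution of \eqref{eq:MFG}. Existence of equilibria is \cite[Theorem 5.2]{Men}.

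The argument in \cite{Men} combines a closed-graph property of the best reply map, the Hewitt--Savage theorem and weak KAM theory. The delicate point is the second equation in \eqref{eq:MFG}, because $v$ is only Lipschitz and $m$ may be singular. Its usual derivation, given in \cite[Theorem 2.3]{Car}, relies on the differentiability of $v$ on the projected Mather set and on the graph property \cite{Fat,Mat}. These in turn rest on the theory of minimizing curves.

Here we prove both theorems without that theory. We integrate Fenchel's inequality against a closed measure and obtain a single estimate, \eqref{eq:key} below. Applied to mollifications of $v$, and combined with a separation argument, it identifies $\lambda$ as the minimal action. Applied to envelopes of translates of $v$, it shows that $Dv$ exists $m$-almost everywhere and determines the velocity. Thus an equilibrium is a closed measure whose action equals $\lambda$, and this condition passes to the limit at once. The couplings need only be continuous. The Euler flow enters only in Proposition \ref{prop:inv}, which shows that for $C^2$ potentials our equilibria are exactly those of \cite{Men}. Convergence is meant along subsequences, with the value functions normalized. These two provisos are tacit in \cite{Men}, and neither can be dropped (Remark \ref{rem:sub}).

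Several ingredients are borrowed. Minimization over closed measures and the invariance of the minimizers are due to Ma\~n\'e \cite{Man}; see also \cite{Ban,FS,Ber}. The use of mollification and convexity against a Mather measure comes from Evans and Gomes \cite{EG}. Mather measures are treated by separation arguments in \cite{IS,RZ}, among others. Our proof of invariance follows the PDE approach of Gomes and coauthors, see \cite[Theorem 9]{GO}. Differentiability results close to Proposition \ref{prop:graph} are obtained with the help of curves in \cite[Theorem 4.8]{DZ}, for continuous strictly convex Hamiltonians, and in \cite[Theorem 12]{RZ}, for closed measures and $C^2$ Lagrangians. Our main simplification is a proof of that proposition without curves, which adapts the rising sun construction of F.~Riesz \cite{Rie}. The existence proof combines classical arguments from \cite{Fan} and \cite{HS}.

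Section \ref{sec:known} collects the standard facts that we use. Section \ref{sec:closed} treats one player in a fixed potential. Equilibria are constructed in Section \ref{sec:game}, and the main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:limit}. Section \ref{sec:future} comments on the selection of the limit.

\section{Known facts on viscosity solutions}\label{sec:known}

We write $(x,q)\in\T^d\times\R^d$ for position and velocity, and $\pi(x,q)=x$. Spaces $\PP(\cdot)$ of Borel probability measures carry the narrow topology. As in \cite{Men}, all Lagrangians satisfy the following.
\begin{itemize}
\item[{\bf (L1)}] $L\in C^2(\T^d\times\R^d)$.
\item[{\bf (L2)}] For some $C_0\ge1$,
\[
D^2_qL\ge C_0^{-1}\mathrm{Id},\qquad C_0^{-1}(1+|q|^2)\le L(x,q)\le C_0(1+|q|^2).
\]
\end{itemize}
The Hamiltonian $H(x,p)=\max_q\{p\cdot q-L(x,q)\}$ is then $C^2$, convex in $p$, and bounded below by $|p|^2/(4C_0)-C_0$. The Legendre map $(x,q)\mapsto(x,D_qL(x,q))$ is a $C^1$ diffeomorphism with inverse $(x,p)\mapsto(x,D_pH(x,p))$. Fenchel's inequality reads
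\begin{equation}\label{eq:fenchel}
G(x,q,p):=L(x,q)+H(x,p)-p\cdot q\ge0,
\end{equation}
with equality if and only if $p=D_qL(x,q)$.

Given $V\in C(\T^d)$, consider the equation
\begin{equation}\label{eq:HJ}
\lambda+H(x,Dv)=V(x),\qquad x\in\T^d.
\end{equation}

\begin{definition}[Viscosity solutions]
A pair $(\lambda,v)\in\R\times C(\T^d)$ solves \eqref{eq:HJ} if, for every $\varphi\in C^1(\T^d)$, the function $\lambda+H(x,D\varphi)-V$ is nonpositive at the local maxima of $v-\varphi$ and nonnegative at its local minima.
\end{definition}

We use three textbook facts, for which we refer to \cite{BCD,Tran}.
\begin{itemize}
\item[{\bf (V1)}] For every $V\in C(\T^d)$ there is a solution $(\lambda,v)$ (Lions, Papanicolaou and Varadhan).
\item[{\bf (V2)}] For any solution, $|\lambda|$ and $\Lip(v)$ are bounded in terms of $C_0$ and $\|V\|_\infty$, and \eqref{eq:HJ} holds Lebesgue-a.e.
\item[{\bf (V3)}] If $(\lambda_n,v_n)$ is a solution for $V_n$ and $(\lambda_n,v_n,V_n)\to(\lambda,v,V)$ uniformly, then $(\lambda,v)$ is a solution for $V$.
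\end{itemize}

Fix a smooth even probability density $\rho$ on $\R^d$ which is positive in the open unit ball and zero outside it, and set $\rho_\eps=\eps^{-d}\rho(\cdot/\eps)$. For $\delta\ge0$, let $\Sub_\delta$ be the set of Lipschitz functions $\varphi$ on $\T^d$ with
\[
\lambda+H(x,D\varphi)\le V+\delta\qquad\text{Lebesgue-a.e.}
\]

\begin{lemma}\label{lem:sub}
The set $\Sub_\delta$ is equi-Lipschitz, and it is closed under finite maxima, finite minima and uniform limits. If $\varphi\in\Sub_\delta$ and $\delta'>\delta$, then $\varphi(\cdot+y)$ and $\varphi*\rho_\eps$ belong to $\Sub_{\delta'}$ for all small $|y|$ and $\eps$.
\end{lemma}

\begin{proof}
The Lipschitz bound follows from the coercivity of $H$. The gradient of the maximum or minimum of two Lipschitz functions is a.e.\ one of the two gradients. The constraint on $D\varphi$ defines a closed convex, hence weakly closed, subset of $L^2$, so it survives uniform limits. The claim on translates follows from the uniform continuity of $H$ and $V$ on compact sets. Jensen's inequality then gives the claim on $\varphi*\rho_\eps$.
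\end{proof}

\section{From closed measures to Mather measures}\label{sec:closed}

Throughout this section $V\in C(\T^d)$, and $(\lambda,v)$ is any solution of \eqref{eq:HJ}. In particular $v\in\Sub_0$.

\begin{definition}[Closed measures]
A measure $\mu\in\PP(\T^d\times\R^d)$ is closed if $\int|q|^2\,d\mu<\infty$ and
\[
\int D\varphi(x)\cdot q\,d\mu=0\qquad\text{for all }\varphi\in C^1(\T^d).
\]
We denote by $\CC$ the set of closed measures.
\end{definition}

The set $\CC$ is convex, contains every $\delta_{(x,0)}$, and depends on neither $L$ nor $V$. Write $A_V(\mu)=\int(L+V)\,d\mu$ for the action. For $\mu\in\CC$ and $\varphi\in C^1\cap\Sub_\delta$, integrating \eqref{eq:fenchel} gives
\begin{equation}\label{eq:key}
0\le\int G(x,q,D\varphi(x))\,d\mu=\int\big(L+H(x,D\varphi)\big)\,d\mu\le A_V(\mu)-\lambda+\delta .
\end{equation}

\begin{proposition}\label{prop:min}
We have $\lambda=\min_{\CC}A_V$.
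\end{proposition}

\begin{proof}
Taking $\varphi=v*\rho_\eps$ in \eqref{eq:key} and letting $\eps\to0$, we get $A_V\ge\lambda$ on $\CC$.

For the converse, consider the compact set
\[
X=\{(x,D_pH(x,p)):x\in\T^d,\ |p|\le\Lip(v)\}
\]
and the functions $h_\varphi=L+V-\lambda-D\varphi\cdot q$, where $\varphi\in C^1(\T^d)$. Let $x$ be a minimum point of $v-\varphi$ and let $q=D_pH(x,D\varphi(x))$. Then $|D\varphi(x)|\le\Lip(v)$, so $(x,q)\in X$, and
\[
h_\varphi(x,q)=V(x)-\lambda-H(x,D\varphi(x))\le0 .
\]
Hence the affine subspace $\{h_\varphi\}$ of $C(X)$ misses the open convex cone of strictly positive functions. By the Hahn--Banach and Riesz theorems there is a probability measure $\mu$ on $X$ with $\int h_\varphi\,d\mu\le0$ for all $\varphi$. Replacing $\varphi$ by $t\varphi$, $t\in\R$, shows that $\mu$ is closed. The choice $\varphi=0$ gives $A_V(\mu)\le\lambda$.
\end{proof}

We call $\mu\in\CC$ \emph{minimizing} if $A_V(\mu)=\lambda$.

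\begin{lemma}\label{lem:conv}
Let $\mu$ be minimizing and let $\varphi_n\in C^1\cap\Sub_{\delta_n}$, where $\delta_n\to0$. Then, along a subsequence, $D\varphi_n(x)\to D_qL(x,q)$ for $\mu$-a.e.\ $(x,q)$.
\end{lemma}

\begin{proof}
By \eqref{eq:key}, $G(x,q,D\varphi_n(x))\to0$ in $L^1(\mu)$, and so $\mu$-a.e.\ along a subsequence. The vectors $D\varphi_n(x)$ are bounded, and $G(x,q,\cdot)$ is continuous and vanishes only at $D_qL(x,q)$.
\end{proof}

\begin{proposition}\label{prop:graph}
Let $\mu$ be minimizing and let $m=\pi\sharp\mu$. Then $v$ is differentiable $m$-a.e., and
\begin{equation}\label{eq:graph}
q=D_pH(x,Dv(x))\qquad\text{for $\mu$-a.e. }(x,q).
\end{equation}
Consequently $\ddiv\big(m\,D_pH(x,Dv)\big)=0$ in the sense of distributions.
\end{proposition}

\begin{proof}
Fix $e\in\Q^d$ and $c\in\Q$, and set
\begin{gather*}
E=\Big\{x\in\T^d:\ \limsup_{t\downarrow0}\frac{v(x+te)-v(x)}{t}>c\Big\},\\
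\psi_n(x)=\max_{t\ge0}\big\{v(x+te)-ct-nt^2\big\}.
\end{gather*}
Comparison with $t=0$ shows that only $t\le(|e|\Lip(v)+|c|)/n$ matters in the maximum. So $\psi_n$ is a uniform limit of finite maxima of functions $v(\cdot+te)+\text{const}$ with $t=O(1/n)$. By Lemma \ref{lem:sub}, $\psi_n\in\Sub_{\delta_n}$ for some $\delta_n\to0$.

The open set $U_n=\{\psi_n>v\}$ contains the Borel set $E$. At $x\in U_n$ the maximum is attained at some $t>0$, and for $0<s<t$ we have
\[
\psi_n(x+se)\ge v(x+te)-c(t-s)-n(t-s)^2\ge\psi_n(x)+cs .
\]
Thus $D\psi_n\cdot e\ge c$ Lebesgue-a.e.\ in $U_n$. Given a compact set $K\subset E$, choose $\eps_n$ so small that $\varphi_n=\psi_n*\rho_{\eps_n}$ belongs to $\Sub_{\delta_n+1/n}$ and satisfies $D\varphi_n\cdot e\ge c$ on $K$. By Lemma \ref{lem:conv}, $D_qL(x,q)\cdot e\ge c$ for $\mu$-a.e.\ $(x,q)$ with $x\in K$. By the inner regularity of $m$ we may replace $K$ by $E$. Since $c\in\Q$ is arbitrary,
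\[
\limsup_{t\downarrow0}\frac{v(x+te)-v(x)}{t}\le D_qL(x,q)\cdot e\qquad\mu\text{-a.e.}
\]
Lemma \ref{lem:sub} also allows minima. So the same argument, with $\psi_n(x)=\min_{t\ge0}\{v(x+te)-ct+nt^2\}$ and the inequalities reversed, shows that the lower limit is at least $D_qL(x,q)\cdot e$.

Therefore, for $\mu$-a.e.\ $(x,q)$, the functions $e\mapsto(v(x+te)-v(x))/t$ converge on $\Q^d$ to $e\mapsto D_qL(x,q)\cdot e$ as $t\downarrow0$. They are equi-Lipschitz, so the convergence is uniform on the unit ball. This says that $v$ is differentiable at $x$ with $Dv(x)=D_qL(x,q)$, which is \eqref{eq:graph}. Finally, for $\varphi\in C^1(\T^d)$,
\[
\int D\varphi\cdot D_pH(x,Dv)\,dm=\int D\varphi\cdot q\,d\mu=0.\qedhere
\]
\end{proof}

It remains to compare closed and invariant measures. If $V\in C^2$, the equation
\[
\frac{d}{dt}D_qL(x,\dot x)=D_xL(x,\dot x)+DV(x)
\]
defines the Euler flow $\Phi_t$ of $L+V$. The Legendre map conjugates it to the Hamiltonian flow of $H-V$, whose energy levels are compact, so $\Phi_t$ is complete and $C^1$. A \emph{Mather measure} for $L+V$ is a minimizer of $A_V$ among $\Phi_t$-invariant probability measures.

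\begin{proposition}\label{prop:inv}
Let $V\in C^2(\T^d)$. Then the Mather measures for $L+V$ are exactly the minimizing closed measures.
\end{proposition}

\begin{proof}
An invariant probability measure $\mu$ of finite action is closed, by {\bf (L2)} and because
\[
0=\int(\varphi\circ\pi\circ\Phi_1-\varphi\circ\pi)\,d\mu=\int_0^1\!\!\int(D\varphi\cdot q)\circ\Phi_t\,d\mu\,dt=\int D\varphi\cdot q\,d\mu .
\]
In view of Proposition \ref{prop:min}, it suffices to show that every minimizing $\mu\in\CC$ is invariant. By \eqref{eq:graph}, such a $\mu$ has compact support.

Set $\ell=L+V-\lambda$ and $g=\ell-Dv\cdot q$. By \eqref{eq:fenchel} and {\bf (V2)}, $g\ge0$ for Lebesgue-a.e.\ $x$ and all $q$. Let a subscript $\eps$ denote convolution with $\rho_\eps$ in $x$. Since $\mu$ is closed and $\int\ell\,d\mu=0$,
\[
\int g_\eps\,d\mu=\int(\ell_\eps-\ell)\,d\mu=O(\eps^2),
\]
where the last step uses that $\ell$ is $C^2$ and $\rho$ is even. Moreover $|D\rho_\eps|\le C\eps^{-1}\rho_{2\eps}$, so $g\ge0$ implies $|D_xg_\eps|\le C\eps^{-1}g_{2\eps}$. Hence $D_xg_\eps=D_x\ell_\eps-D^2v_\eps\,q$ tends to $0$ in $L^1(\mu)$, that is,
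\[
D^2v_\eps(x)\,q\to D_x\ell(x,q)\qquad\text{in }L^1(\mu).
\]
By Lemma \ref{lem:conv}, along a sequence $\eps\to0$ we also have $Dv_\eps(x)\to p:=D_qL(x,q)$, boundedly and $\mu$-a.e. Given $f\in C^1(\T^d\times\R^d)$, we test the closedness of $\mu$ with $\varphi(x)=f(x,Dv_\eps(x))$ and obtain in the limit
\[
\int\big(D_xf(x,p)\cdot q+D_pf(x,p)\cdot D_x\ell(x,q)\big)\,d\mu=0 .
\]
The integrand is $\frac{d}{dt}\big|_{t=0}\,h\circ\Phi_t$, where $h(x,q)=f(x,D_qL(x,q))$ is an arbitrary $C^1$ function. Replacing $h$ by $h\circ\Phi_s$ gives $\frac{d}{ds}\int h\circ\Phi_s\,d\mu=0$ for all $s$. So $\mu$ is invariant.
\end{proof}

\section{The $N$-player game in mixed strategies}\label{sec:game}

\subsection{Mixed strategies}
Player $i\in\{1,\dots,N\}$ has a Lagrangian $L^i$ satisfying {\bf (L1)} and {\bf (L2)}, and a coupling $F^i\in C(\T^{dN})$. If the players use the measures $\boldsymbol\mu=(\mu_1,\dots,\mu_N)$ independently, player $i$ faces the potential
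\[
V^i[\boldsymbol\mu](x_i)=\int_{\T^{d(N-1)}}F^i(x_1,\dots,x_N)\prod_{j\ne i}(\pi\sharp\mu_j)(dx_j).
\]
Since $F^i$ is uniformly continuous, $\boldsymbol\mu\mapsto V^i[\boldsymbol\mu]$ is continuous with values in $C(\T^d)$.

\begin{definition}[Nash equilibria in mixed strategies]\label{def:nash}
A profile $\boldsymbol\mu\in\CC^N$ is a Nash equilibrium if, for every $i$, the measure $\mu_i$ minimizes $\eta\mapsto\int(L^i+V^i[\boldsymbol\mu])\,d\eta$ over $\CC$. It is symmetric if $\mu_1=\dots=\mu_N$.
\end{definition}

By Proposition \ref{prop:min}, the cost of player $i$ at an equilibrium is the constant $\lambda$ in \eqref{eq:HJ} for the data $L^i$ and $V^i[\boldsymbol\mu]$.

\begin{remark}\label{rem:same}
In \cite{Men}, the measure $\mu_i$ and its competitors are required to be invariant under the Euler flow of player $i$. As in \cite{Car}, we take this to be the flow of the Lagrangian being minimized, $L^i+V^i[\boldsymbol\mu]$. That is a Tonelli Lagrangian precisely when $V^i[\boldsymbol\mu]\in C^2$. In this case {\bf (V1)} and Proposition \ref{prop:inv} show that the two definitions give the same equilibria, and that each $\mu_i$ is a Mather measure. Definition \ref{def:nash} also makes sense when there is no flow.
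\end{remark}

\subsection{Existence of Nash equilibria}

\begin{theorem}\label{thm:exist}
There is a Nash equilibrium in mixed strategies. If $L^i$ and the map $\mu\mapsto V^i[\mu,\dots,\mu]$ do not depend on $i$, there is a symmetric one.
\end{theorem}

\begin{proof}
Let $\Sigma$ be $\CC^N$ for the first claim, and the diagonal of $\CC^N$ for the second. For $\boldsymbol\mu,\boldsymbol\eta\in\Sigma$ set
\[
J(\boldsymbol\mu,\boldsymbol\eta)=\sum_{i=1}^N\int\big(L^i+V^i[\boldsymbol\mu]\big)\,d\eta_i,\qquad
\Sigma_{\boldsymbol\eta}=\{\boldsymbol\mu\in\Sigma:J(\boldsymbol\mu,\boldsymbol\mu)\le J(\boldsymbol\mu,\boldsymbol\eta)\}.
\]
In both cases, a point common to all the sets $\Sigma_{\boldsymbol\eta}$ is an equilibrium.

Each $\Sigma_{\boldsymbol\eta}$ is compact. Indeed, {\bf (L2)} bounds the second moments on $\Sigma_{\boldsymbol\eta}$. This gives tightness and the uniform integrability of $q$, so limit points belong to $\Sigma$. They belong to $\Sigma_{\boldsymbol\eta}$ because $V^i$ is continuous and $\mu\mapsto\int L^i\,d\mu$ is lower semicontinuous.

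It is thus enough to find a point common to finitely many sets $\Sigma_{\boldsymbol\eta^1},\dots,\Sigma_{\boldsymbol\eta^n}$. For $a$ in the simplex $\Delta\subset\R^n$ of probability vectors, put $\boldsymbol\mu^a=\sum_ka_k\boldsymbol\eta^k$ and $c(a)=(J(\boldsymbol\mu^a,\boldsymbol\eta^k))_{k=1}^n$. Let $P$ be the nearest-point projection onto $\Delta$. By Brouwer's theorem, $a=P(a-c(a))$ for some $a\in\Delta$. This means that $c(a)\cdot a\le c(a)\cdot b$ for all $b\in\Delta$. Since $c(a)\cdot a=J(\boldsymbol\mu^a,\boldsymbol\mu^a)$, letting $b$ run over the vertices of $\Delta$ gives $\boldsymbol\mu^a\in\bigcap_k\Sigma_{\boldsymbol\eta^k}$.
\end{proof}

\section{Limit of Nash equilibria}\label{sec:limit}

We now consider indistinguishable players.
\begin{itemize}
\item[{\bf (S)}] There are $L$ satisfying {\bf (L1)} and {\bf (L2)}, and a continuous function $F:\T^d\times\PP(\T^d)\to\R$, such that for all $N\ge2$ and all $i$
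\[
L^i=L,\qquad F^i(x_1,\dots,x_N)=F\Big(x_i,\frac1{N-1}\sum_{j\ne i}\delta_{x_j}\Big).
\]
\end{itemize}
By Theorem \ref{thm:exist} there is a symmetric equilibrium for every $N$. When all positions have law $m$, each player faces the potential
\[
V_N[m](x)=\mathbb E\,F(x,\widehat m),
\]
where $\widehat m$ is the empirical measure of $N-1$ independent points of law $m$. The following form of the law of large numbers takes the place of the Hewitt--Savage theorem.

\begin{proposition}\label{prop:lln}
Assume {\bf (S)}. Then $V_N[m](x)\to F(x,m)$ as $N\to\infty$, uniformly in $(x,m)$.
\end{proposition}

\begin{proof}
Let $(f_k)_{k\ge1}$ be dense in the unit ball of $C(\T^d)$, and metrize the compact space $\PP(\T^d)$ by $\mathbf d(m,m')=\sum_k2^{-k}|\int f_k\,d(m-m')|$. The random variable $\int f_k\,d\widehat m$ has mean $\int f_k\,dm$ and variance at most $1/(N-1)$. Hence $\mathbb E\,\mathbf d(\widehat m,m)\le(N-1)^{-1/2}$. As $F$ is bounded and uniformly continuous, for each $\eps>0$ there is $C_\eps$ such that $|F(x,m')-F(x,m)|\le\eps+C_\eps\mathbf d(m',m)$ for all $x,m,m'$. Therefore
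\[
|V_N[m](x)-F(x,m)|\le\eps+C_\eps(N-1)^{-1/2}.\qedhere
\]
\end{proof}

Following \cite[Definition 2.1]{Car}, we say that $(\lambda,v,m)$ solves \eqref{eq:MFG} if $v$ is a Lipschitz viscosity solution of the first equation, $Dv$ exists $m$-a.e., and the second equation holds in the sense of distributions.

\begin{theorem}\label{thm:main}
Assume {\bf (S)}. For each $N\ge2$, let $(\mu^N,\dots,\mu^N)$ be a symmetric Nash equilibrium in mixed strategies, and let $(\lambda^N,v^N)$ solve
\[
\lambda^N+H(x,Dv^N)=V_N[\pi\sharp\mu^N](x),\qquad v^N(0)=0 .
\]
Then every subsequence has a further subsequence along which the following hold.
\begin{itemize}
\item[($i$)] The measures $\mu^N$ converge to some $\overline\mu\in\CC$. We set $\overline m=\pi\sharp\overline\mu$.
\item[($ii$)] The constants $\lambda^N$ converge to
\[
\overline\lambda=\min_{\mu\in\CC}\int\big(L(x,q)+F(x,\overline m)\big)\,d\mu=\int\big(L(x,q)+F(x,\overline m)\big)\,d\overline\mu .
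\]
\item[($iii$)] The functions $v^N$ converge uniformly to some $\overline v$.
\end{itemize}
For every such limit, $(\overline\lambda,\overline v,\overline m)$ solves \eqref{eq:MFG}. If $F(\cdot,\overline m)\in C^2$, then $\overline\mu$ is a Mather measure for $L+F(\cdot,\overline m)$, and the minimum in $(ii)$ may be taken over the invariant probability measures of its Euler flow.
\end{theorem}

\begin{proof}
The potentials $W_N=V_N[\pi\sharp\mu^N]$ are bounded by $\|F\|_\infty$. By {\bf (V2)}, the $\lambda^N$ are bounded and the $v^N$ are equi-Lipschitz. By Proposition \ref{prop:min}, the equilibrium condition says that
\begin{equation}\label{eq:eqN}
\mu^N\in\CC,\qquad\int(L+W_N)\,d\mu^N=\lambda^N .
\end{equation}
By \eqref{eq:graph}, all the $\mu^N$ are supported in one compact set. So any subsequence has a further subsequence along which $\mu^N\to\overline\mu$, $\lambda^N\to\overline\lambda$ and, by the Arzel\`a--Ascoli theorem, $v^N\to\overline v$ uniformly.

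Along any such subsequence, $W_N\to F(\cdot,\overline m)$ uniformly, by Proposition \ref{prop:lln} and the uniform continuity of $F$. By {\bf (V3)}, $(\overline\lambda,\overline v)$ solves the first equation in \eqref{eq:MFG}. Since the supports stay in a compact set, \eqref{eq:eqN} passes to the limit:
\[
\overline\mu\in\CC,\qquad\int\big(L+F(\cdot,\overline m)\big)\,d\overline\mu=\overline\lambda .
\]
Thus $\overline\mu$ is minimizing for $V=F(\cdot,\overline m)$. Proposition \ref{prop:min} now gives ($ii$). Proposition \ref{prop:graph} gives the $\overline m$-a.e.\ differentiability of $\overline v$ and the second equation in \eqref{eq:MFG}. Proposition \ref{prop:inv} gives the last assertion.
\end{proof}

\begin{remark}\label{rem:sub}
Both the subsequences and the normalization are needed. Take $L=1+|q|^2$ and $F=0$. For arbitrary points $x_N\in\T^d$, the measure $\mu^N=\delta_{(x_N,0)}$ is a symmetric equilibrium. For arbitrary constants $c_N$, the pair $(\lambda^N,v^N)=(1,c_N)$ solves the Hamilton--Jacobi equation.
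\end{remark}

\section{Future direction}\label{sec:future}

By \eqref{eq:graph}, the limit $\overline\mu$ is determined by $\overline v$ and $\overline m$. Hence the whole sequence in Theorem \ref{thm:main} converges whenever \eqref{eq:MFG} has only one solution with $v(0)=0$. When there are several solutions, one may ask which of them are limits of $N$-player equilibria. This selection problem was raised in \cite{Men}, and the argument above does not address it.

\end{document}
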